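# A Classification of Stochastic Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential stochastic inequality (ESI) is a relation between random variables that controls expectations and tails, and that survives both summation and data-dependent selection. Grünwald, Pérez-Ortiz and Mhammedi proposed looking for similar calculi based on other convex dualities and suited to other tails. We determine all such calculi. Up to constants, they correspond one-to-one to the supermultiplicative tail functions $\psi$ with $t\psi(Ct)\le\psi(t)$. Each is equivalent to a stochastic dominance relation under independent noise, and each has a PAC-Bayesian theorem with an explicit divergence. There are two sharp thresholds. If choosing between two hypotheses may shrink the learning rate by a factor $\gamma<1$, the heaviest possible tail is $\exp\{-(1+o(1))\log^2t/(2\log(1/\gamma))\}$. Thus Weibull and log-normal calculi exist, and polynomial ones do not. If the learning rate may not shrink, the relation implies an ESI, and every valid penalty is at least the corresponding Kullback-Leibler penalty for some prior.

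## 1 Introduction

For random variables $X,Y$ and a learning rate $\eta>0$, the *exponential stochastic inequality* is the relation
$$X\trianglelefteq_\eta Y\quad\Longleftrightarrow\quad \mathbf E[e^{\eta(X-Y)}]\le1 .$$
It originates with Koolen et al. (2016) and Grünwald and Mehta (2020), and was developed into a calculus by Grünwald, Pérez-Ortiz and Mhammedi (2023), henceforth GPM. An ESI orders $X$ and $Y$ in expectation and with high probability. Independent ESIs can be added. Finally, if $X_f\trianglelefteq_\eta0$ for every hypothesis $f$, then for any prior $\pi$ and data-dependent posterior $\hat Q$,
$$\mathbf E_{f\sim\hat Q}[X_f]\trianglelefteq_\eta \mathrm{KL}(\hat Q\|\pi)/\eta. \tag{1}$$
Each rule returns a statement of the kind it consumes, so the rules can be applied repeatedly and in any order.

All this requires an exponential right tail and rests on the duality between the KL divergence and the cumulant generating function. GPM close by suggesting that other dualities, such as those of Lugosi and Neu (2022), might give extensions. They also ask how the ESI compares with stochastic dominance. We answer both questions by taking the rules as axioms and finding the relations that obey them.

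**Remark: earlier characterizations.** The exponential is known to be singled out by several *identities*. Time consistency characterizes the entropic risk measure (Kupper and Schachermayer, 2009). Additivity over independent sums characterizes its mixtures (Mu et al., 2024), and leaves only the mean once polynomial tails are admitted (Fritz et al., 2019). The rules of a calculus are one-sided, and we allow the selection rule to lose constants. There is then a continuum of inequivalent solutions, so those theorems do not apply. Lacker (2018) relates one-sided consistency of risk measures to chain rule inequalities for divergences. We know of no earlier classification of the present kind.

### 1.1 Overview

We call a relation $\preceq$ a *calculus* if it is monotone, implies the inequality in expectation, is preserved by independent sums and by mixtures, and satisfies
$$X_1\preceq0,\ X_2\preceq0\quad\Longrightarrow\quad\gamma\max(X_1,X_2)\preceq d \tag{2}$$
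for some constants $\gamma\in(0,1]$ and $d>0$. Rule (2) is a minimal version of (1): there are two hypotheses, the penalty is arbitrary, and the learning rate may shrink by the factor $\gamma$.

**The classification.** Up to constants, a calculus is determined by the best tail bound $\psi$ that it guarantees. The functions that occur are those with $\psi(s+t)\ge\psi(s)\psi(t)$ and $t\psi(Ct)\le\psi(t)$. Each class contains a relation of the form "$X+M$ is below $M$ in the increasing convex order", with $M$ independent noise (Theorem 8). The ESI is exactly the case of exponential $M$.

**The log-normal barrier.** No calculus accommodates polynomial tails, whatever $\gamma$ and $d$ are. For $\gamma<1$ the heaviest attainable tail is log-normal, with variance parameter $\log(1/\gamma)$ (Theorem 10).

**PAC-Bayesian bounds.** Rule (2) implies a full PAC-Bayesian theorem, whose divergence can be read off from $\psi$ (Theorem 12). For the tail $e^{-t^\alpha}$ it is $\mathbf E_{\hat Q}[(\log_+ d\hat Q/d\pi)^{1/\alpha}]$.

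**Uniqueness of the ESI.** Suppose that some penalty $D$ permits a choice between two different posteriors with no shrinkage. Then there are $\eta>0$ and a prior $\pi$ such that $\preceq$ implies $\trianglelefteq_\eta$ and $D\ge\mathrm{KL}(\cdot\|\pi)/\eta$ (Theorem 16). Nothing is assumed about the form of $D$. Consequently no other convex duality reproduces the ESI rules without loss (Corollary 18).

The longer proofs are in the appendices.

## 2 Basic Properties of a Calculus

Section 2.1 gives the axioms. Sections 2.2 and 2.3 pass from a calculus to its tail bound and back. Section 2.4 introduces the relations that will represent every class.

### 2.1 Preliminaries: definitions and notation

**Definition 1 (Calculus).** A *stochastic inequality* is a set $\mathcal A$ of distributions on $\mathbb R$ with finite mean, at least one of which charges $(0,\infty)$. We write $X\preceq Y$ if the law of $X-Y$ lies in $\mathcal A$. It is a *calculus* if the following rules hold for integrable variables on every probability space.

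- **(R1) Order.** $0\preceq0$. If $X\le Y$ and $Y\preceq0$, then $X\preceq0$. If $X\preceq0$, then $\mathbf E[X]\le0$.
- **(R2) Summation.** If $X\preceq0$ and $Y\preceq0$ are independent, then $X+Y\preceq0$.
- **(R3) Conditioning.** If $J$ takes countably many values and the law of $X$ given $J$ lies in $\mathcal A$ almost surely, then $X\preceq0$.
- **(R4) Selection.** There are $\gamma\in(0,1]$ and $d>0$ such that (2) holds, whatever the dependence between $X_1$ and $X_2$.

Two calculi are *equivalent* if there are $a,b>0$ such that $X\preceq0$ in either one implies $aX\preceq b$ in the other.

When $X-Y$ is not integrable, $X\preceq Y$ will mean that $X-Y\le U$ for some $U\preceq0$. The ESI, restricted to integrable variables, is a calculus with $\gamma=1$ and $d=(\log2)/\eta$.

**Definition 2 (Profile).** The *profile* of a stochastic inequality is
$$\psi(t)=\sup\{P(X\ge t):X\preceq0\},\qquad t\ge0.$$
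A nonincreasing function $\psi:[0,\infty)\to(0,1]$ is *admissible* if

- **(P1)** $\psi(s+t)\ge\psi(s)\psi(t)$ for all $s,t\ge0$, and
- **(P2)** for some $C\ge1$, $t\psi(Ct)\le\psi(t)$ for all $t\ge1$.

We write $F\ll\psi$ if, for some $A\ge1$, $F(At)\le\psi(t)$ for all $t\ge1$. Functions $\psi,\psi'$ are *equivalent* if $\psi\ll\psi'$ and $\psi'\ll\psi$.

It suffices to check (P2) and $F\ll\psi$ for large $t$, since the constant can then be enlarged. Condition (P2) for $1/\psi$ is known in Orlicz space theory as $\Delta_3$ (Krasnosel'skii and Rutickii, 1961). Iterating it gives, with $K_k=2C^k$,
$$(2t)^k\,\psi(K_kt)\le\psi(t)\qquad(t\ge1,\ k\in\mathbb N). \tag{3}$$
So if $F\ll\psi$, then for each $k$ there is an $A$ with $F(t)=O(t^{-k}\psi(t/A))$. Hence the relation $F\ll\psi$ is preserved when $F$ is multiplied by a polynomial, has its argument rescaled, or is replaced by $\int_t^\infty F$. We refer to this as *absorption*.

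### 2.2 Sums amplify tails

Selection cuts off the left tail of a variable, after which many copies can be added at little cost in drift. The same effect makes the maximum of a random walk have one moment fewer than its steps (Kiefer and Wolfowitz, 1956).

**Lemma 3.** Assume (R1), (R2) and (R4). For every integer $N\ge1$ and every $t$ with $Nd\le\gamma t$,
$$\psi(\gamma t-Nd)\ge N\psi(t)/2 .$$

*Proof.* Let $X\preceq0$ and $p=P(X\ge t)$. By (R4) with $X_2=0$, we have $\gamma X_+-d\preceq0$. Taking expectations gives $\gamma tp\le d$, so $Np\le1$. The sum of $N$ independent copies of $\gamma X_+-d$ is $\preceq0$. It is at least $\gamma t-Nd$ as soon as one copy of $X$ is at least $t$, which has probability $1-(1-p)^N\ge Np/2$. ∎

**Proposition 4.** The profile of a calculus is admissible.

*Proof.* For independent $X,Y$ we have $P(X+Y\ge s+t)\ge P(X\ge s)P(Y\ge t)$, which gives (P1). Since $\psi(t)>0$ for some $t>0$, it also gives positivity everywhere. For (P2), put $C=(1+3d)/\gamma$ and apply Lemma 3 at the point $Ct$ with $N=\lceil2t\rceil\le3t$. ∎

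### 2.3 From a tail bound back to the calculus

The next lemma extends the partial converse in Section 2.3 of GPM to every calculus.

**Lemma 5.** Let $\preceq$ be a calculus with profile $\psi$, and let $A\ge1$. There are $a\in(0,1]$ and $b>0$ such that every $Y$ with $P(Y\ge At)\le\psi(t)$ for all $t\ge1$ satisfies $aY_+\preceq b$.

*Proof.* For $k\ge1$ choose $X_k\preceq0$ with $P(X_k\ge2^k)\ge\psi(2^k)/2$. Let $J$ be independent of these, with $P(J=k)=2^{-k}$, and put $U=(X_J)_+$. By (R4) and (R1), $\mathbf E[U]\le d/\gamma$. By (R4) and (R3), $\gamma U\preceq d$.

Given $t\ge1$, choose $k\ge1$ with $t\le2^k\le2t$. By (3),
$$P(U\ge t)\ge2^{-k-1}\psi(2^k)\ge\psi(2K_1t)\ge P(Y\ge2K_1At).$$
So $Y_+/(2K_1A)$ can be coupled to lie below $U+1$. Take $a=\gamma/(2K_1A)$ and $b=d+\gamma$. ∎

### 2.4 Stochastic dominance under independent noise

Write $U\le_{\rm icx}V$ if $\mathbf E(U-t)_+\le\mathbf E(V-t)_+$ for all real $t$. Equivalently, $\mathbf E h(U)\le\mathbf Eh(V)$ for all increasing convex $h$ (Shaked and Shanthikumar, 2007, Section 4.A). This is second-order stochastic dominance, stated for losses.

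**Definition 6.** Let $M$ be integrable with $\mathbf E[M]\ge0$, and put $\varphi(x)=\mathbf E(x+M)_+$. For integrable $X$, write $X\preceq_M0$ if $X+M\le_{\rm icx}M$, with $M$ independent of $X$. Equivalently,
$$\mathbf E[\varphi(x+X)]\le\varphi(x)\quad\text{for all }x\in\mathbb R. \tag{4}$$

Conditions of this type were used by Kingman (1970) to bound waiting times and by Hart (2011) to compare gambles at all wealth levels. Dominance under added noise was studied by Pomatto et al. (2020).

**Proposition 7.** The relation $\preceq_M$ satisfies (R1)–(R3), and the following hold.

1. If $X\preceq_M0$, then $\mathbf E(X-t)_+\le\mathbf E(M-t)_+$. Hence $P(X\ge t)\le\frac2t\mathbf E(M-\frac t2)_+$ for $t>0$.
2. (Transitivity) If $\eta_1X\preceq_M0$ and $\eta_2Y\preceq_M0$ with $\eta_1,\eta_2>0$, then $\eta(X+Y)\preceq_M0$ for $\eta=(1/\eta_1+1/\eta_2)^{-1}$, under any dependence.
3. (Optional stopping) If $(X_i)$ is adapted and integrable, and $X_i\preceq_M0$ conditionally on the past, then $\sum_{i\le\tau}X_i\preceq_M0$ for every bounded stopping time $\tau$.
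4. If $M$ is exponential with rate $\eta$, then $X\preceq_M0$ if and only if $X\trianglelefteq_\eta0$.

*Proof.* Rule (R1) holds because $\varphi$ increases and $\le_{\rm icx}$ orders means. Rule (R3) holds because (4) is linear in the law of $X$. Part 1 follows from $\varphi(x)\ge x_+$, and Part 2 from the convexity of $\varphi$. In Part 3, $\varphi(x+\sum_{i\le n}X_i)$ is a supermartingale for each $x$. This also gives (R2).

In Part 4, $\eta\varphi(x)=c(e^{\eta x})$, where $c(y)=y$ for $y\le1$ and $c(y)=1+\log y$ otherwise. As $c$ is concave and increasing, the ESI implies (4) by Jensen's inequality. Conversely, (4) gives $\mathbf E[e^{\eta X};X\le-x]\le1$ for $x\le0$. Let $x\to-\infty$. ∎

## 3 Which Tails Admit a Calculus?

We first list the calculi up to equivalence. We then locate the heavy end of the list, including its leading constant.

### 3.1 The classification

A calculus obeys the *martingale rule* if $X+Y\preceq0$ whenever $X\preceq0$, $Y$ is integrable, and the law of $Y$ given $X$ lies in $\mathcal A$ almost surely. The ESI does, as does every $\preceq_M$.

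**Theorem 8 (Classification).**

1. Two calculi are equivalent if and only if their profiles are equivalent.
2. Every admissible function is equivalent to the profile of a calculus of the form $\preceq_M$.
3. If a calculus $\preceq$ obeys the martingale rule, there is an equivalent calculus $\preceq_M$ such that $X\preceq0$ implies $X\preceq_M0$.

Together with Proposition 4, Parts 1 and 2 give a bijection between classes of calculi and classes of admissible functions. Every class has a representative with the same transitivity and optional stopping rules as the ESI.

Since $\psi(t)\ge\psi(1)^{\lceil t\rceil}$, we always have $e^{-t}\ll\psi$. The ESI is therefore the smallest class. Other admissible functions are
$$e^{-t^\alpha}\quad(0<\alpha<1),\qquad\qquad e^{\,c-c\log^2(e+t)}\quad(c>0). \tag{5}$$
For these, (P1) holds because $-\log\psi$ is concave and vanishes at $0$. They are pairwise inequivalent.

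**Remark 9 (Losses in the sum rule add nothing).** Weaken (R2) to require only $\gamma\sum_{i\le n}X_i\preceq d$ for all $n$ and all independent $X_i\preceq0$. The proof of Lemma 3 then gives $\psi(\gamma(\gamma t-Nd)-d)\ge N\psi(t)/2$ whenever the argument on the left is nonnegative. So (P2) still holds, and with it Lemma 5. The function
$$\tilde\psi(t)=\sup\Big\{\prod_i\psi(t_i):t_i\ge0,\ \sum_it_i\ge t\Big\}$$
satisfies (P1), and $\psi(t)\le\tilde\psi(t)\le\psi(\gamma t-d)$ for large $t$. It is thus admissible and equivalent to $\psi$. The weakened relation is again equivalent to some $\preceq_M$.

### 3.2 The log-normal barrier

**Theorem 10.** Fix $\gamma\in(0,1)$ and $d>0$. Every stochastic inequality satisfying (R1), (R2) and (R4) with these constants has
$$\liminf_{t\to\infty}\frac{-\log\psi(t)}{\log^2t}\ \ge\ \frac1{2\log(1/\gamma)} .$$
There is a calculus $\preceq_M$ with the same constants for which the limit exists and equals the right-hand side.

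The axioms mention only the first moment, yet they force all moments of $X_+$ to be finite whenever $X\preceq0$.

**Remark 11.** The barrier comes from combining summation with selection. For $p>1$, the relation $\mathbf E(1+X)_+^p\le1$ satisfies (R1), (R3) and (R4), with $\gamma=2^{-1/p}$ and $d=1$. Conversely, if $M$ is the maximum of a random walk with negative drift and Pareto steps of finite variance, then $\preceq_M$ satisfies (R1)–(R3) and contains those steps (Lemma 19). There is thus no conflict with PAC-Bayesian bounds under moment assumptions (Alquier and Guedj, 2018), in which selection is the final step.

## 4 PAC-Bayes

We now find the divergence that belongs to a calculus. For $C>1$ and $r\ge0$ define
$$g_C(r)=\sup\big(\{1\}\cup\{x\ge1:r\psi(x)>\psi(x/C)\}\big),\qquad D_C(Q\|\pi)=\mathbf E_{Q}\Big[g_C\Big(\frac{dQ}{d\pi}\Big)\Big].$$
Beyond the level $g_C(r)$, multiplying probabilities by $r$ costs no more than rescaling by $C$. By (P2), $g_C$ is finite for large $C$. Below, the family $(X_f)$ and the density $q=d\hat Q/d\pi$ are assumed jointly measurable in $f$ and the data.

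**Theorem 12.** Let $\preceq$ be a calculus with profile $\psi$.

1. For every $C>1$ there are $a,b>0$ with the following property. If $X_f\preceq0$ for all $f$, then for every prior $\pi$ and every data-dependent $\hat Q$ with $D_C(\hat Q\|\pi)<\infty$,
$$a\,\mathbf E_{f\sim\hat Q}[(X_f)_+]\preceq b\,D_C(\hat Q\|\pi).$$
2. Conversely, let $a\in(0,1]$, $r\in\mathbb N$ and $D\ge0$. Suppose that $a\max_{f\le r}X_f\preceq D$ for all $X_1,\dots,X_r\preceq0$. Then $g_C(r)\le C\max(D,t_1)$, where $C=2/a$ and $t_1\ge1$ is any point with $\psi(t_1)<1$.

A point-mass posterior under the uniform prior on $r$ hypotheses has $D_C=g_C(r)$. By Part 2, the functions $g_C$ therefore cannot be improved except by changing constants.

**Example 13 (The dual divergences).** For $\psi(t)=e^{-t^\alpha}$,
$$g_C(r)=1\vee\Big(\frac{\log_+r}{1-C^{-\alpha}}\Big)^{1/\alpha}.$$
At $\alpha=1$, $D_C$ is of order $1+\mathrm{KL}$. Divergences of this form appear, for $\alpha\ge1$, in the decorrelation lemma of Chu and Raginsky (2023). For the log-normal function in (5), $g_C(r)$ is of order $r^{1/(2c\log C)}$ as $r\to\infty$. The divergence is then an exponentiated Rényi divergence, whose order can be taken arbitrarily close to $1$.

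The proof of Part 1 uses only that $\psi$ is admissible and equivalent to the profile. These formulas can therefore be used for every calculus in the class.

**Example 14 (Fast rates with Weibull tails).** Let $L_f$ be the excess loss of predictor $f$, with mean $R_f$. Suppose that for some $B\ge1$ and $\alpha\in(0,1]$, and all $f$,
$$\mathbf E[L_f^2]\le BR_f,\qquad \mathbf E(-L_f-t)_+\le BR_f\,e^{-t^\alpha}\quad(t\ge1).$$
For $\alpha<1$ no ESI need hold. Nevertheless, for an i.i.d. sample of size $n$, with probability at least $1-\delta$,
$$\mathbf E_{\hat Q}[R_f]\le2\,\mathbf E_{\hat Q}\Big[\frac1n\sum_{i=1}^nL_{f,i}\Big]+\frac cn\Big(\mathbf E_{\hat Q}[(\log_+q)^{1/\alpha}]+\log^{1/\alpha}\frac e\delta\Big), \tag{6}$$
where $c$ depends only on $\alpha$ and $B$. The bound also holds in expectation, with $\log^{1/\alpha}(e/\delta)$ replaced by $1$. Appendix B gives the details.

## 5 When Can the Learning Rate Be Kept?

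Theorem 12 shrinks the learning rate by the factor $a$, whereas (1) does not. We show that this loss is unavoidable outside the ESI. Let $\Delta_m$ be the set of distributions on $\{1,\dots,m\}$.

**Definition 15.** A function $D:\Delta_m\to(-\infty,\infty]$ is a *lossless penalty* for $\preceq$ if
$$\mathbf E_{f\sim\hat Q}[X_f]\preceq D(\hat Q)$$
for all $X_1,\dots,X_m\preceq0$ and every random $\hat Q$ taking finitely many values in $\operatorname{dom}D=\{D<\infty\}$.

The definition involves no prior, and $D$ need not be convex, continuous or symmetric. Put
$$\eta^*=\max\{\eta\ge0:\mathbf E[e^{\eta X}]\le1\text{ for all }X\preceq0\}.$$
The maximum exists by Fatou's lemma, because some $X\preceq0$ is positive with positive probability.

**Theorem 16.** Let a stochastic inequality satisfy (R1) and (R2), and let $D$ be a lossless penalty for it. Then there is a $\pi\in\Delta_m$ such that
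$$\mathrm{KL}(Q\|\pi)\le\eta^*D(Q)\qquad\text{for all }Q\in\operatorname{dom}D.$$
In particular, if $\operatorname{dom}D$ has at least two points, then $\eta^*>0$ and $X\preceq Y$ implies $X\trianglelefteq_{\eta^*}Y$.

Such a relation thus assumes at least as much as an ESI does, and pays at least as large a penalty. If it is a calculus, it is equivalent to the ESI.

When $\preceq$ is itself an ESI, the conclusion is essentially Wang's (2025) theorem on merging e-values. Here the exponential structure is part of the conclusion. There is also a parallel in online prediction, where Mhammedi and Williamson (2018) show that mixability with respect to a general entropy implies ordinary mixability.

**Corollary 17 (The largest relation for a given penalty).** Let $\operatorname{dom}D$ have at least two points. Let $\eta(D)$ be the least $\eta>0$ such that $\mathrm{KL}(\cdot\|\pi)\le\eta D$ on $\operatorname{dom}D$ for some $\pi$. Then $\trianglelefteq_{\eta(D)}$ is the largest stochastic inequality that satisfies (R1) and (R2) and has $D$ as a lossless penalty. If there is no such $\eta$, there is no such stochastic inequality.

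*Proof.* By compactness of $\Delta_m$, the infimum of the feasible $\eta$ is positive and attained. Theorem 16 gives $\eta^*\ge\eta(D)$. Conversely, (1) shows that $D$ is lossless for $\trianglelefteq_{\eta(D)}$. ∎

For example, the largest relation satisfying (R1), (R2) and (2) with $\gamma=1$ is the ESI with $\eta=(\log2)/d$. By Theorem 10, log-normal tails become possible as soon as $\gamma<1$.

**Corollary 18 (Uniqueness of the duality).** For every $m$ and every strictly positive $P\in\Delta_m$, let $H(\cdot\|P)$ be a continuous convex function on $\Delta_m$ with $H(P\|P)=0$. Denote its conjugate by
$$\rho_P(x)=\max_Q\{\mathbf E_Q[x]-H(Q\|P)\}.$$
Suppose that a stochastic inequality satisfies (R1) and (R2), that $x_F\preceq\rho_P(x)$ for $F\sim P$ and all $x\in\mathbb R^m$, and that each $H(\cdot\|P)$ is a lossless penalty. Then $H=\mathrm{KL}/\eta^*$.

*Proof.* Theorem 16 gives $\eta^*>0$ and $H(\cdot\|P)\ge\mathrm{KL}(\cdot\|\pi)/\eta^*$. Evaluating at $P$ shows that $\pi=P$. Next, $x_F\trianglelefteq_{\eta^*}\rho_P(x)$ says that $\rho_P(x)\ge\frac1{\eta^*}\log\mathbf E_P[e^{\eta^*x}]$. Taking conjugates gives $H(\cdot\|P)\le\mathrm{KL}(\cdot\|P)/\eta^*$. ∎

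## 6 Discussion

Whether the ESI extends to other dualities depends on what a change of measure is allowed to cost. At a fixed learning rate it does not extend. At the price of a constant factor in the learning rate, it extends to every admissible tail, up to log-normal ones. Beyond those, no relation can be closed under both summation and selection.

These conclusions concern relations determined by the law of $X-Y$, and selection rules valid under arbitrary dependence between hypotheses. Bounds that use smoothness of $f\mapsto X_f$, such as the smoothed divergences of Lugosi and Neu (2022), make an additional assumption and are not covered. It remains open to classify the penalties available under such an assumption.

## Appendix A. Proofs for Section 3

Both constructions take for $M$ the maximum of a random walk.

**Lemma 19.** Let $W,W_1,W_2,\dots\ge0$ be i.i.d. and let $w>\mathbf E[W]$. Suppose that $M=\sup_{n\ge0}\sum_{i\le n}(W_i-w)$ is integrable. Then $W\preceq_Mw$. If moreover, for some $\gamma\in(0,1]$ and $c\ge0$,
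$$2P(\gamma M>t+c)\le P(W>t)\qquad\text{for all }t\ge0, \tag{7}$$
then $\preceq_M$ satisfies (R4) with constants $\gamma$ and $d=w+c$.

*Proof.* With $W$ independent of $M$, the variable $(W-w+M)_+$ has the law of $M$ (Lindley, 1952). This gives the first claim.

Let $X_1,X_2\preceq_M0$ and $V=\gamma\max(X_1,X_2)-c$. For $t\ge0$, Proposition 7(1) and integration of (7) give
$$\mathbf E(V-t)_+\le2\,\mathbf E(\gamma M-c-t)_+\le\mathbf E(W-t)_+ .$$
For $t<0$ we have $\mathbf E(V-t)_+\le\mathbf E[V_+]-t\le\mathbf E[W]-t=\mathbf E(W-t)_+$. So $V\le_{\rm icx}W$. As $\varphi$ is increasing and convex, (4) for $W-w$ implies (4) for $V-w$. ∎

An admissible function can be very irregular, so the usual asymptotics for heavy-tailed walks are not available. The following bound uses only monotonicity and (P1).

**Lemma 20.** Let $\psi$ be admissible. Let $W$ equal the integer $j\ge1$ with probability $p_j=\psi(j)/(4ej^5)$, and $0$ otherwise. Then $S_n=W_1+\dots+W_n$ satisfies
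$$P(S_n\ge2n+t)\le2\psi(t)\qquad(n\ge1,\ t>0).$$

*Proof.* Let $N_j=\#\{i\le n:W_i=j\}$. The values $j$ with $N_j<n/j^3$ contribute at most $n\sum_jj^{-2}\le2n$ to $S_n$. So on the event in question there is a finitely supported sequence of integers $(m_j)$ such that

- each $m_j$ is either $0$ or at least $n/j^3$,
- $\sum_jjm_j\ge t$, and
- $N_j\ge m_j$ for all $j$.

For a fixed sequence with the first two properties, a union bound over disjoint index sets gives
$$P(N_j\ge m_j\ \forall j)\le\prod_j\binom n{m_j}p_j^{m_j}\le\prod_j(ej^3p_j)^{m_j}=\prod_j\Big(\frac{\psi(j)}{4j^2}\Big)^{m_j}\le\psi(t)\prod_j(4j^2)^{-m_j}.$$
The last step is (P1). Summing over all sequences gives at most $\psi(t)\prod_j(1-1/(4j^2))^{-1}$. This is Wallis's product, which is less than $2$. ∎

**Proof of Theorem 8.** *Part 1.* If $\psi\ll\psi'$ and $X\preceq0$, Lemma 5 applied to $\preceq'$ gives $aX\preceq'b$, with $a,b$ independent of $X$. Conversely, this implication gives $\psi((t+b)/a)\le\psi'(t)$, so $\psi\ll\psi'$. Now exchange the two calculi.

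*Part 2.* Take $W$ from Lemma 20, and define $M$ as in Lemma 19 with $w=3$. For $t>0$,
$$P(M\ge t)\le\sum_{n\ge1}P(S_n\ge3n+t)\le2\int_t^\infty\psi .$$
By absorption, $P(M\ge t)\ll\psi$, and $M$ is integrable. Considering the single value $j=\lfloor t\rfloor+1$ gives
$$P(W>t)\ge\frac{\psi(t+1)}{4e(t+1)^5}\qquad(t\ge0). \tag{8}$$
By absorption there is an $A\ge1$ with $8eu^5P(M\ge Au)\le\psi(u)$ for all $u\ge1$. Taking $u=t+1$ gives (7) with $\gamma=1/A$ and $c=1$. So $\preceq_M$ is a calculus.

Its profile $\psi_M$ satisfies $\psi_M\ll\psi$, by Proposition 7(1) and absorption. In the other direction, $W\preceq_M3$, (8) and (3) give, for $t\ge1$,
$$\psi_M(t)\ge P(W>t+3)\ge\frac{\psi(5t)}{4e(5t)^5}\ge\psi(5K_5t).$$

*Part 3.* Put $\varphi(x)=\sup_{Y\preceq0}\mathbf E(x+Y)_+$. This function is convex, nondecreasing and 1-Lipschitz. It satisfies $\varphi(x)\ge x_+$, and $\varphi(-t)\le\int_t^\infty\psi$ for $t\ge0$. Its right derivative therefore increases from $0$ to $1$. Let $-M$ have this derivative as its distribution function. Then $\varphi(x)=\mathbf E(x+M)_+$, and $\mathbf E[M]=\lim_{x\to\infty}(\varphi(x)-x)$ is finite and nonnegative.

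Fix $X\preceq0$, $x\in\mathbb R$, $\epsilon>0$ and $J\in\mathbb N$. For each integer $j\in[-J,J)$ choose $Y_j\preceq0$, independent of $X$, that attains $\varphi(x+j\epsilon)$ to within $\epsilon$. Put $Y=Y_j$ when $X\in[j\epsilon,(j+1)\epsilon)$, and $Y=0$ when there is no such $j$. The martingale rule gives $X+Y\preceq0$. Hence
$$\varphi(x)\ge\mathbf E(x+X+Y)_+\ge\mathbf E\big[\varphi(x+X);-J\epsilon\le X<J\epsilon\big]-2\epsilon .$$
Letting $J\to\infty$ and then $\epsilon\to0$ yields $X\preceq_M0$.

Thus $\psi\le\psi_M$. Also $\psi_M(t)\le\frac2t\varphi(-\frac t2)\ll\psi$, so the profiles are equivalent. Finally, if $X_1,X_2\preceq_M0$, their maximum has tail at most $2\psi_M\ll\psi$. Lemma 5 gives $a\max(X_1,X_2)\preceq b$, and hence the same statement for $\preceq_M$. So $\preceq_M$ satisfies (R4), and Part 1 finishes the proof. ∎

**Proof of Theorem 10.** *The barrier.* Fix $\theta\in(0,\gamma)$. Lemma 3 with $N=\lfloor(\gamma-\theta)t/d\rfloor$ gives constants $c,t_0>0$ such that $\psi(\theta t)\ge ct\,\psi(t)$ for $t\ge t_0$. Apply this at $t,\theta t,\dots,\theta^{k-1}t$, where $k=\lfloor\log(t/t_0)/\log(1/\theta)\rfloor$. Since $\psi\le1$,
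$$-\log\psi(t)\ge k\log(ct)-\frac{k^2}2\log\frac1\theta=\frac{\log^2t}{2\log(1/\theta)}-O(\log t).$$
Let $\theta\uparrow\gamma$.

*Attainment.* Let $\lambda=\log(1/\gamma)$, and let $\log W$ be normal with mean $0$ and variance $\lambda$. Then
$$T(t):=P(W>t)\sim\frac{\sqrt\lambda}{\sqrt{2\pi}\,\log t}\,e^{-\log^2t/(2\lambda)} .$$
Consequently $T(t/\gamma)=O(T(t)/t)$ and $\int_t^\infty T=o(tT(t))$.

Define $M$ as in Lemma 19 with $w=\mathbf E[W]+1$. The Pakes–Veraverbeke theorem states that
$$P(M>t)\sim\frac1{w-\mathbf E[W]}\int_t^\infty T$$
whenever the integrated tail distribution of $W$ is subexponential, as it is for the log-normal law (Foss et al., 2013, Chapters 3 and 5). So $M$ is integrable, and
$$P(\gamma M>t)=o\big(tT(t/\gamma)\big)=o(T(t)).$$
For large $c$ we therefore have $2P(\gamma M>t+c)\le T(t+c)\le T(t)$ for all $t\ge0$, which is (7).

By Lemma 19, $\preceq_M$ is a calculus with constants $\gamma$ and $w+c$, and its profile is at least $T(t+w)$. Together with the barrier, this gives the claimed limit. Replacing $M$ by $sM$ replaces $w+c$ by $s(w+c)$ and the profile by $\psi_M(t/s)$. So any $d>0$ can be obtained without changing the limit. ∎

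## Appendix B. Proofs for Section 4

**Proof of Theorem 12.** *Part 1.* We allow $\psi$ to be any admissible function equivalent to the profile. By absorption, there is a $K\ge1$ such that
$$P(X\ge Kj)\le\frac{\psi(j+1)}{(j+1)^3}\qquad\text{for all }X\preceq0\text{ and integers }j\ge1.$$
Splitting according to $X\in(Kj,K(j+1)]$ gives
$$\mathbf E\Big[\frac X{\psi(X/K)};X>K\Big]\le\sum_{j\ge1}\frac K{(j+1)^2}\le K. \tag{9}$$
Put $V=\mathbf E_{f\sim\pi}[qX_f\mathbf 1\{X_f>Kg_C(q)\}]$. Then
$$\mathbf E_{\hat Q}[(X_f)_+]\le K\,D_C(\hat Q\|\pi)+V .$$
If $X_f>Kg_C(q)$, then $X_f>K$, and $q\le\psi(X_f/(KC))/\psi(X_f/K)$ by the definition of $g_C$. The hypotheses with $X_f\le s$ contribute at most $s$ to $V$. So for every $s>0$,
$$V\le s+\psi\Big(\frac s{KC}\Big)\,\mathbf E_{f\sim\pi}\Big[\frac{X_f\mathbf 1\{X_f>K\}}{\psi(X_f/K)}\Big].$$
By Tonelli's theorem, (9) and Markov's inequality, $P(V\ge2s)\le(K/s)\,\psi(s/(KC))$. Taking $s=KCt$ gives $P(V\ge2KCt)\le\psi(t)$ for $t\ge1$.

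As $\psi$ is equivalent to the profile, Lemma 5 yields $aV\preceq b_0$, with constants that depend only on the calculus, $\psi$ and $C$. Since $D_C\ge1$, the claim holds with $b=b_0+aK$.

*Part 2.* Let $x\ge C\max(D,t_1)$, so that $ax-D\ge x/C\ge t_1$. Let $X\preceq0$ have quantile function $G$, and put $p=P(X\ge x)$. With $U$ uniform on $(0,1)$, set $X_f=G(U+f/r\bmod1)$. Each $X_f$ has the law of $X$, and $P(\max_fX_f\ge x)=\min(1,rp)$. The hypothesis gives $\min(1,rp)\le\psi(x/C)<1$. Taking the supremum over $X$ yields $r\psi(x)\le\psi(x/C)$, as required. ∎

**Proof of the claim in Example 14.** Take $W$ and $M$ from the proof of Theorem 8(2), for $\psi(t)=e^{-t^\alpha}$. By (8) and absorption there is an $A\ge B$ with
$$12B\,\psi(A(t+1))\le P(W>t+4)\le\mathbf E(W-3-t)_+\qquad(t\ge0).$$
Drop the index $f$, and note that $0\le R\le B$. With $J=(-L-A)_+$, write $R/2-L=X'+X''$, where
$$X'=\min(-L,A)+3R/4,\qquad X''=J-R/4 .$$
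We have $\mathbf E[X']\le-R/4$, $X'\le2A$ and $\mathbf E[X'^2]\le4BR$. Since $e^u\le1+u+u^2$ for $u\le1$, it follows that $X'\trianglelefteq_\eta0$ with $\eta=1/(16A)$.

Let $\xi$ be Bernoulli with mean $\lambda=R/(12A)$, independent of $W$, and put $Y=\xi(W-3)$. By (R3), $Y\preceq_M0$. Note that $X''/A=J/A-3\lambda$. For $t\ge0$,
$$\mathbf E(J/A-t)_+\le(BR/A)\,\psi(A(t+1))\le\mathbf E(Y-t)_+ .$$
For $t<0$, using the case $t=0$ of the last display,
$$\mathbf E\max(X''/A,t)\le\mathbf E[J/A]-\min(3\lambda,|t|)\le\mathbf E[Y_+]-\lambda\min(3,|t|)\le\mathbf E\max(Y,t).$$
So $X''/A\le_{\rm icx}Y$, and hence $X''/A\preceq_M0$.

Now sum each piece over the sample. Apply (1) to the first sum and Theorem 12(1) to the second. Adding the two resulting bounds, at confidence $1-\delta/2$ each or in expectation, and using $\mathrm{KL}(\hat Q\|\pi)\le1+\mathbf E_{\hat Q}[(\log_+q)^{1/\alpha}]$ gives (6) and its version in expectation. ∎

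## Appendix C. Proofs for Section 5

**Proof of Theorem 16.** Taking all $X_f=0$ shows that $D\ge0$. Fix $Q_1,\dots,Q_J\in\operatorname{dom}D$ and a distribution $w$ on $\{1,\dots,J\}$. Put
$$\bar Q=\sum_zw_zQ_z,\qquad I=\sum_zw_z\mathrm{KL}(Q_z\|\bar Q),\qquad\bar D=\sum_zw_zD(Q_z),$$
omitting terms with $w_z=0$. The main step is to prove
$$I\le\eta^*\bar D. \tag{10}$$
In the language of Verdú (1990), this bounds the capacity per unit cost of the channel $z\mapsto Q_z$. We use the standard information-density threshold from channel coding. We may assume $I>0$. Fix $I'\in(0,I)$ and $\eta>\eta^*$.

*Step 1: iterating the rule.* Let $Z=(Z_1,\dots,Z_n)$ be i.i.d. with law $w$. For $f\in\{1,\dots,m\}^n$ write $Q_Z(f)=\prod_iQ_{Z_i}(f_i)$ and $\bar Q^n(f)=\prod_i\bar Q(f_i)$. Suppose that $X_f\preceq0$ for every such $f$.

For each prefix $f'$ of length $n-1$, the lossless rule gives
$$\sum_jQ_{Z_n}(j)X_{f'j}-D(Q_{Z_n})\preceq0.$$
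Apply the rule to these new variables in coordinate $n-1$, and continue down to coordinate $1$. Taking expectations at the end,
$$\mathbf E\Big[\sum_fQ_Z(f)X_f\Big]\le n\bar D. \tag{11}$$

*Step 2: a member with a large tail.* As $\eta>\eta^*$, there is an $X\preceq0$ whose cumulant generating function $\Lambda$ has $\Lambda(\eta)\in(0,\infty]$. Its conjugate $\Lambda^*$ is nonnegative, and $\Lambda(\eta)=\sup_x\{\eta x-\Lambda^*(x)\}$. So some $x>0$ has $\Lambda^*(x)<\eta x$.

Let $S_k$ be the sum of $k$ independent copies of $X$. By (R2), $S_k\preceq0$. Cramér's theorem on $\mathbb R$ needs no moment assumption, and gives
$$\lim_{k\to\infty}\frac1k\log P(S_k\ge kx)=-\inf_{y\ge x}\Lambda^*(y)>-\eta x$$
(Dembo and Zeitouni, 1998, Corollary 2.2.19). With $k=\lfloor nI'/(\eta x)\rfloor$ and $n$ large, we obtain $P(S_k\ge kx)\ge e^{-nI'}$.

*Step 3: placing the tails.* Let $B_f$ be the event $\{Q_Z(f)>e^{nI'}\bar Q^n(f)\}$, and put $\beta_f=P(B_f)$. Since $\mathbf E[Q_Z(f)]=\bar Q^n(f)$, Markov's inequality gives $\beta_f\le e^{-nI'}$.

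Given $Z$, let $U_f$ be uniform on $(1-\beta_f,1)$ if $B_f$ occurs, and uniform on $(0,1-\beta_f)$ otherwise. Let $X_f$ be the $U_f$-quantile of $S_k$. Then $X_f$ has the law of $S_k$, so $X_f\preceq0$. For large $n$, Step 2 gives $X_f\ge kx$ on $B_f$. Off $B_f$,
$$\mathbf E[X_f\mid Z]\ge-\frac{\mathbf E|S_k|}{1-\beta_f}\ge-2k\,\mathbf E|X| .$$

Put $p_n=\mathbf E[\sum_fQ_Z(f)\mathbf 1_{B_f}]$. If $F\sim Q_Z$ given $Z$, then $p_n$ is the probability that
$$\sum_{i\le n}\log\frac{Q_{Z_i}(F_i)}{\bar Q(F_i)}>nI'.$$
The summands are i.i.d. with mean $I>I'$, so $p_n\to1$. By (11),
$$n\bar D\ge kx\,p_n-2k\,\mathbf E|X|\,(1-p_n)=\frac{nI'}\eta-o(n).$$
Thus $I'\le\eta\bar D$. Letting $I'\uparrow I$ and $\eta\downarrow\eta^*$ proves (10).

*Step 4: finding the prior.* We conclude with the redundancy–capacity argument. For strictly positive $\pi$, put
$$h(w,\pi)=\sum_zw_z\{\mathrm{KL}(Q_z\|\pi)-\eta^*D(Q_z)\}.$$
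This function is continuous, linear in $w$ and convex in $\pi$. Moreover $\inf_\pi h(w,\pi)=I-\eta^*\bar D\le0$ by (10). Since $w$ ranges over a compact convex set, Sion's minimax theorem gives $\inf_\pi\max_wh(w,\pi)\le0$.

Hence the sets
$$\{\pi\in\Delta_m:\mathrm{KL}(Q\|\pi)\le\eta^*D(Q)+\epsilon\},\qquad Q\in\operatorname{dom}D,\ \epsilon>0,$$
have the finite intersection property. They are closed, because KL is lower semicontinuous. By compactness they have a common point $\pi$, which is the required prior. If $\eta^*=0$, every $Q\in\operatorname{dom}D$ equals $\pi$. This proves the last assertion. ∎
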